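\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\mathrm{lin}}
\begin{document}
\title{Optimal Disturbance Rejection for LTV Systems on $\ell^p$: A Hankel Formula and the Role of Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal disturbance rejection in the induced $\ell^p$ norm, $1<p<\infty$, for stable discrete-time linear time-varying (LTV) plants, possibly with infinitely many states. The map from control to regulated output is assumed bounded below, and the map from disturbance to measurement onto. We show that the optimum over all causal controllers, nonlinear ones included, equals the norm of a time-varying Hankel operator up to factors that depend only on $p$. The operator is the one known to solve the problem on $\ell^2$, with the Hilbert--Schmidt norm replaced by the norm of $\ell^p(\ell^2)$, and the factors tend to one as $p\to2$. On a finite horizon this yields a duality between nonlinear control on $\ell^p$ and on $\ell^{p'}$, and a reduction to weighted $\ell^2$ problems. For full information plants with an input delay of $d$ steps and any number of channels, we then find two sharp growth rates for each fixed $p\neq2$. The optimum can exceed the value of Arveson's distance formula by a factor of order $\sqrt{\log d}$, and the best linear controller can be worse than the optimum by a factor of order $\log d$. Both rates are attained by time-invariant plants with finite impulse response.
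\end{abstract}

\section*{Mathematical Preliminaries and Notation}
\begin{itemize}
\item A signal is a sequence $x=(x_0,x_1,\dots)$ with $x_j\in\R^{n_j}$. The number of channels $n_j$ may depend on $j$ and on the type of signal. The norm $\|x\|_p$ is taken over all scalar coordinates, and each of the resulting spaces is written $\ell^p$. The horizon is \emph{finite} if $n_j=0$ for all large $j$. The unit delay is $S$.

\item A map $Q$, linear or not, is causal if $Q(y)_j$ depends only on $y_0,\dots,y_j$. Its gain is the least $c$ such that $\|Q(y)\|_p\le c\|y\|_p$ for all $y$.

\item Throughout, $1<p<\infty$, $1/p+1/p'=1$, and
\[
\beta:=\max(p,p')-1,\qquad \kappa_p:=\max(1,\sqrt{p-1}).
\]
Note that $\kappa_p\kappa_{p'}=\sqrt\beta$. The symbols $c_p,C_p$ denote positive constants that depend only on $p$.

\item For independent random signs $\epsilon_i$, Khintchine's inequality \cite{hnvw} and its dual read
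\begin{equation}\label{kh}
\Big\|\sum_i c_i\epsilon_i\Big\|_{L^p}\le\kappa_p\Big(\sum_i c_i^2\Big)^{1/2},\qquad
\Big(\sum_i(\E\,\epsilon_if)^2\Big)^{1/2}\le\kappa_{p'}\|f\|_{L^p}.
\end{equation}

\item An \emph{array} is a finite list of signals $A=(a_i)$, called its columns. Operators act on it column by column. With squares taken coordinatewise, its $\ell^p(\ell^2)$ norm is
\[
\|A\|_{p,2}:=\Big\|\Big(\sum_i|a_i|^2\Big)^{1/2}\Big\|_p .
\]
The Marcinkiewicz--Zygmund theorem \cite{hnvw} states that $\|TA\|_{p,2}\le\|T\|\,\|A\|_{p,2}$ for every bounded linear operator $T$ on $\ell^p$.

\item Let $\Delta_k$ be the martingale difference projections of a finite filtration, the first of them being the first conditional expectation. Burkholder's inequality \cite{burk} is
\begin{equation}\label{bu}
\Big\|\Big(\sum_k|\Delta_kf|^2\Big)^{1/2}\Big\|_{L^p}\le\beta\|f\|_{L^p}.
\end{equation}
The adjoint of (\ref{bu}) for the exponent $p'$ states that, for arbitrary scalar random variables $f_k$,
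\begin{equation}\label{bu2}
\Big\|\sum_k\Delta_kf_k\Big\|_{L^p}\le\beta\Big\|\Big(\sum_k|f_k|^2\Big)^{1/2}\Big\|_{L^p}.
\end{equation}

\item Ky Fan's lemma \cite{djt} concerns a family of continuous convex functions on a compact convex set, closed under convex combinations. If each function is nonpositive at some point, then all are nonpositive at a common point.
\end{itemize}

\section{Introduction}\label{intro}
For signals of finite energy, the best disturbance rejection attainable for a linear plant is described by operator theory. Feintuch and Francis \cite{ff} derived it for LTV plants from Arveson's distance formula \cite{arv}. Djouadi \cite{dj}, using the Hankel forms of Power \cite{pow2}, expressed it as the norm of a single Hankel, or Hankel--Toeplitz, operator on the causal Hilbert--Schmidt operators. Nonlinear controllers do not improve on this value \cite{kp}. All these results rest on the geometry of Hilbert space.

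There is a separate theory for bounded signals. In that setting nonlinear controllers give no advantage under certain restrictions \cite{ds}, but they do in general \cite{st}.

Much less is known for the exponents in between. For time-invariant plants, time variation of a linear controller does not help \cite{sd,cd}, and periodic nonlinear controllers have been compared with time-invariant ones \cite{sz}. These results compare classes of controllers but do not identify the optimum. In operator theory, B\"ottcher and Silbermann \cite{bs} asked whether Nehari's theorem holds for scalar Hankel matrices on $\ell^p$, and the structure of the Hankel operators on $L^p$ is studied in \cite{alz}. We know of no earlier characterization of the optimal $\ell^p$ performance by a Hankel operator for $1<p<\infty$, $p\ne2$.

In this paper we ask three questions. Which operator measures the limit that causality places on $\ell^p$ performance? Does Arveson's formula remain true, at least up to a constant? Are linear controllers sufficient?

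The first question is answered by the operator of \cite{dj}, once its domain is normed by $\ell^p(\ell^2)$ and the controller is allowed to be nonlinear. Write $\Gamma_p$ for this operator and $\mu_p$ for the optimum. For stable plants satisfying the regularity assumption (A1) below, Theorem \ref{main} states that
\[
\beta^{-1/2}\,\|\Gamma_p\|\le\mu_p\le\beta^2\,\|\Gamma_p\|.
\]
The result covers output feedback, needs no compactness or inner-outer factorization, and is independent of the horizon and of the numbers of states and channels. At $p=2$ it is an equality. On a finite horizon it implies that the duality between control and estimation holds for nonlinear controllers up to a constant, although nonlinear maps have no adjoints. It also implies that $\mu_p$ is determined, up to a constant, by weighted $\ell^2$ problems.

For $p\neq2$ the other two questions have negative answers, which we quantify for full information plants with input delay $d$. Let $h_p$ be the value given by Arveson's formula and $\mu_p^{\lin}$ the optimum over linear controllers. Taking suprema over such plants, with any number of channels, Theorems \ref{sqrt} and \ref{gap} give
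\[
\sup\frac{\mu_p}{h_p}\asymp\sqrt{\log d},\qquad
\sup\frac{\mu_p^{\lin}}{\mu_p}\asymp\log d ,
\]
with constants that depend only on $p$. Thus a linear plant with a pure delay may need nonlinear control to come within any fixed factor of the optimum. The time-invariant examples have many channels, so they do not address the scalar question of \cite{bs}.

Several ideas come from elsewhere. Replacing a worst-case adversary by a random one is standard in online learning \cite{aabr}, where Burkholder's inequalities were exploited in \cite{frs}. The relation between square function bounds ($R$-boundedness) and operator-valued martingale transforms goes back to Bourgain; see \cite{gw,hnvw}. The passage from square functions to weights is due to Maurey \cite{mau} and Rubio de Francia \cite{rdf}. The dyadic decompositions are of Rademacher--Menshov type, as in \cite{kwp}. The last example uses badly complemented Euclidean subspaces of $\ell^p$ \cite{bdgjn,flm}.

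Section \ref{form} sets up the problem. Section \ref{dual} gives its dual and proves that an optimal controller exists. The Hankel formula is proved in Section \ref{hank}, and the reduction to weighted problems in Section \ref{weights}. Sections \ref{delay} and \ref{nonlin} treat plants with delay, and Section \ref{concl} concludes.

\section{Problem Formulation}\label{form}
The disturbance $w$, control $u$, measurement $y$ and regulated output $z$ are related by
\[
z=T_1w-T_2u,\qquad y=T_3w-Pu,\qquad u=K(y).
\]
Here $T_1,T_2,T_3,P$ are bounded causal linear operators on $\ell^p$, $P$ is strictly causal, and $K$ is any causal map. Let $Q(v)$ be the solution $u$ of $u=K(v-Pu)$, which is found recursively. This is the Youla parameter. The correspondence between causal $K$ and causal $Q$ is bijective, and the loop is finite gain stable exactly when $Q$ has finite gain. Since $u=Q(T_3w)$, the optimal performance is
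\begin{equation}\label{mu}
\mu_p:=\inf_Q\ \sup_{w\ne0}\frac{\|T_1w-T_2Q(T_3w)\|_p}{\|w\|_p},
\end{equation}
where $Q$ ranges over the causal maps of finite gain. Restricting $Q$ to be linear defines $\mu_p^{\lin}$.

We assume {\bf (A1)}: $T_2$ is bounded below and $T_3$ is onto. Thus there is $\lambda>0$ such that $\|u\|_p\le\lambda\|T_2u\|_p$ for all $u$, and every $y$ has a preimage under $T_3$ of norm at most $\lambda\|y\|_p$. For $p=2$ this follows from the invertibility of the outer factors assumed in \cite{dj}. If $Q$ achieves performance $c$, then (A1) gives
\begin{equation}\label{gain}
\|Q(y)\|_p\le\lambda^2(\|T_1\|+c)\|y\|_p .
\end{equation}

Sections \ref{dual}--\ref{weights} do not use the causality of $T_1,T_2,T_3$. They therefore include the \emph{Nehari problem} $T_2=T_3=I$, which asks for the distance from an arbitrary bounded operator $T_1=B$ to the causal maps.

For $k=0,1,\dots,\infty$ define two decreasing chains of subspaces,
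\[
W_k:=\{w:\ (T_3w)_j=0\ \hbox{for } j<k\},\qquad
U_k:=\{u:\ u_j=0\ \hbox{for } j<k\}.
\]
The space $W_k$ consists of the disturbances that are invisible before time $k$, and $U_k$ of the controls that start at time $k$. In particular $W_\infty=\ker T_3$ and $U_\infty=\{0\}$.

\section{Duality}\label{dual}
Let $w$ be a random disturbance with finitely many values, all nonzero. A control $u=u(w)\in\ell^p$ is \emph{adapted} if each $u_j$ is a function of $(T_3w)_0,\dots,(T_3w)_j$. The dual of (\ref{mu}) lets the controller know the distribution of $w$:
\[
\nu_p:=\sup_w\ \inf_{u\ \rm adapted}
\left(\frac{\E\|T_1w-T_2u\|_p^p}{\E\|w\|_p^p}\right)^{1/p}.
\]

\begin{lemma}\label{minimax}
Under assumption (A1), $\mu_p=\nu_p$, and the infimum in (\ref{mu}) is attained by a homogeneous $Q$. If $T_1,T_2,T_3$ are time-invariant, $Q$ can also be taken time-invariant.
\end{lemma}
{\bf Proof.} Clearly $\nu_p\le\mu_p$. Fix $c>c_0>\nu_p$ and a finite set $F=-F$ of nonzero disturbances. On the vector space of adapted maps $u:F\to\ell^p$ consider the convex functions
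\[
\varphi_w(u):=\|T_1w-T_2u(w)\|_p^p-c^p\|w\|_p^p,\qquad w\in F .
\]
Suppose that no $u$ makes all of them negative. Separation in $\R^F$ then gives a probability vector $\pi$ with $\sum_w\pi_w\varphi_w(u)\ge0$ for all $u$. Mix $\pi$ with a fraction $\eta$ of the uniform distribution to obtain $\pi'$. Then
\[
\sum_w\pi'_w\varphi_w(u)\ge-\eta c^p\max_F\|w\|_p^p\qquad\hbox{for all }u.
\]
The definition of $\nu_p$, on the other hand, gives a $u$ for which this sum is at most $-(c^p-c_0^p)\min_F\|w\|_p^p$. For small $\eta$ this is a contradiction.

Hence some adapted $u$ achieves performance $c$ on $F$. Replacing $u(w)$ by $(u(w)-u(-w))/2$, we may assume that it is odd. Then $u(w)_j=0$ whenever $T_3w$ vanishes up to time $j$, so $u$ remains adapted when we add the value $u(0)=0$.

Now consider the maps $Q$ that satisfy (\ref{gain}). They form a product of weakly compact balls, one for each $y$, which is compact. Each performance condition, for one $w$, and each causality condition, for one pair $y,y'$, defines a closed subset. Any finite number of these conditions can be met. Indeed, let $F$ contain the nonzero disturbances involved and, for each nonzero measurement $y$ involved, a preimage $w_y$ of norm at most $\lambda\|y\|_p$. Put $Q(y)=u(w_y)$ for these $y$ and $Q(y)=0$ otherwise.

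Consequently the convex compact set $\mathcal K_c$ of causal maps with performance at most $c$ is nonempty for each $c>\nu_p$. So is the intersection $\mathcal K$ of these nested sets. This proves that $\mu_p=\nu_p$ and that the infimum is attained.

The continuous affine maps $Q\mapsto\theta^{-1}Q(\theta\,\cdot)$, $\theta\ne0$, preserve $\mathcal K$. In the time-invariant case so does $Q\mapsto Q'$, where $Q'$ is defined by $Q(Sy)=SQ'(y)$. This definition makes sense because $Q(Sy)_0=Q(0)_0=0$. All these maps commute, so by the Markov--Kakutani theorem they have a common fixed point in $\mathcal K$. $\blacksquare$

\medskip
The value $\mu_p$ does not change if controllers are required to be Borel measurable. Let $\chi$ round each coordinate towards zero to the set $\{0\}\cup\pm(1+\eta)^{\mathbb Z}$. Each output of $Q\circ\chi$ is then a Borel function. Moreover $\chi(T_3w)=T_3w'$ with $\|w'-w\|_p\le\lambda\eta\|T_3\|\,\|w\|_p$, so the loss of performance is $O(\eta)$.

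\section{The Hankel Operator on $\ell^p(\ell^2)$}\label{hank}
Call an array $A=(a_i)$ of disturbances \emph{causal} if each column carries a label $k_i\in\{0,1,\dots,\infty\}$ and $a_i\in W_{k_i}$. Labels may repeat. The operator $\Gamma_p$ sends $A$ to $T_1A$, taken modulo the arrays $T_2V$ with $v_i\in U_{k_i}$. Thus
\begin{equation}\label{Gamma}
\|\Gamma_pA\|:=\inf_{v_i\in U_{k_i}}\|T_1A-T_2V\|_{p,2},\qquad
\|\Gamma_p\|:=\sup_{A\ \rm causal}\frac{\|\Gamma_pA\|}{\|A\|_{p,2}}\le\|T_1\|.
\end{equation}

In the scalar Nehari problem, a causal array with one column for each label is a lower triangular matrix. The infimum in (\ref{Gamma}) removes the lower triangular part $\mathcal P(BA)$ of $BA$, so that
\[
\Gamma_pA=(I-\mathcal P)BA .
\]
For $p=2$ this is the time-varying Hankel operator of \cite{pow2,dj}.

Definition (\ref{Gamma}) involves only linear responses. The next theorem says that they determine the nonlinear optimum.

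\begin{theorem}\label{main}
Under assumption (A1), for every $1<p<\infty$,
\[
\beta^{-1/2}\,\|\Gamma_p\|\le\mu_p\le\beta^2\,\|\Gamma_p\| .
\]
\end{theorem}
{\bf Proof.} \emph{Lower bound.} Let $Q$ be optimal and let $A$ be a causal array. Put
\[
w=\sum_i\epsilon_ia_i,\qquad u=Q(T_3w),\qquad z=T_1w-T_2u .
\]
Changing $\epsilon_i$ does not affect $T_3w$ before time $k_i$, and so does not affect $u$ before time $k_i$. Hence $v_i:=\E\,\epsilon_iu$ belongs to $U_{k_i}$. Moreover $\E\,\epsilon_iz=T_1a_i-T_2v_i$. Applying both inequalities (\ref{kh}) in each coordinate gives
\[
\|T_1A-T_2V\|_{p,2}\le\kappa_{p'}(\E\|z\|_p^p)^{1/p}
\le\kappa_{p'}\mu_p(\E\|w\|_p^p)^{1/p}\le\sqrt\beta\,\mu_p\|A\|_{p,2}.
\]

\emph{Upper bound.} Fix $\gamma>\|\Gamma_p\|$ and a random disturbance $w$ with finitely many values, which we take as the sample space. By Lemma \ref{minimax} it suffices to find an adapted control with
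\[
\E\|T_1w-T_2u\|_p^p\le(\beta^2\gamma)^p\,\E\|w\|_p^p .
\]
Let $\E_k$ be the conditional expectation given $(T_3w)_0,\dots,(T_3w)_k$. Since the sample space is finite, there is $n$ with $\E_k=\E_n$ for all $k\ge n$. Put
\[
\Delta_0=\E_0,\qquad\Delta_k=\E_k-\E_{k-1}\ \ (1\le k\le n),\qquad\Delta_\infty=I-\E_n .
\]
The random signals $d_k:=\Delta_kw$ sum to $w$. They satisfy $(T_3d_k)_j=\Delta_k(T_3w)_j=0$ for $j<k$, that is, $d_k\in W_k$. So at each sample point $(d_k)_k$ is a causal array.

At each sample point separately, choose $v_k\in U_k$ such that the signals $f_k:=T_1d_k-T_2v_k$ satisfy
\begin{equation}\label{offline}
\|(f_k)_k\|_{p,2}\le\gamma\|(d_k)_k\|_{p,2}.
\end{equation}
These $v_k$ may depend on all of $w$. To restore causality, set
\[
u:=\sum_{k=0}^n\Delta_kv_k .
\]
Only the terms with $k\le j$ contribute to $u_j$, because $v_k\in U_k$. Hence $u$ is adapted. Since $\Delta_kd_k=d_k$ and $v_\infty=0$, the regulated output is
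\[
T_1w-T_2u=\sum_k\Delta_kf_k .
\]
Apply (\ref{bu2}) in each coordinate, then (\ref{offline}), and then (\ref{bu}) in each coordinate:
\[
\E\|T_1w-T_2u\|_p^p\le\beta^p\,\E\|(f_k)_k\|_{p,2}^p
\le(\beta\gamma)^p\,\E\|(d_k)_k\|_{p,2}^p\le(\beta^2\gamma)^p\,\E\|w\|_p^p .\qquad\blacksquare
\]

\medskip
The theorem has a stochastic reading. For independent standard Gaussians $g_i$, the $p$-th moment of $\|\sum_ig_ia_i\|_p$ is a fixed multiple of $\|A\|_{p,2}^p$. So $\|\Gamma_p\|$ is the worst performance against a Gaussian disturbance of known structure, when $g_i$ is disclosed to a linear controller at time $k_i$. Up to the factor $\beta^2$, one nonlinear controller matches this performance against every disturbance.

Since $\Gamma_p$ is linear, it has an adjoint. Suppose that controls and measurements live on the times $0,\dots,N$, and let $R$ reverse this order. The \emph{transposed problem} has the data $(T_1^\top,\ T_3^\top R,\ RT_2^\top)$ and the exponent $p'$. It exchanges the roles of actuators and sensors.

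\begin{corollary}\label{transp}
On a finite horizon and under assumption (A1), the optimum $\tilde\mu_{p'}$ of the transposed problem satisfies
$\beta^{-5/2}\mu_p\le\tilde\mu_{p'}\le\beta^{5/2}\mu_p$.
\end{corollary}
{\bf Proof.} The transposed problem satisfies (A1), and the labels $0,\dots,N+1$ suffice in both problems. Duality for the quotient norm in (\ref{Gamma}) gives
\[
\|\Gamma_p\|=\sup\Big\{\sum_i\langle T_1a_i,b_i\rangle:\ a_i\in W_{k_i},\ b_i\in(T_2U_{k_i})^\perp,\ \|A\|_{p,2}\le1,\ \|(b_i)\|_{p',2}\le1\Big\}.
\]
For the label $N+1-k$, the two subspaces of the transposed problem that occur in this formula are $(T_2U_k)^\perp$ and $W_k$. The two Hankel norms are therefore equal, and Theorem \ref{main} applies to each. $\blacksquare$

\section{Reduction to Weighted $\ell^2$ Problems}\label{weights}
In this section the horizon is finite and $p\ne2$. A weight $\omega$ assigns a positive number to each scalar coordinate, and $\|x\|_\omega^2:=\sum_\iota\omega_\iota x_\iota^2$. For a disturbance weight $\alpha$ and an output weight $\omega$, let $\mu_2(\alpha,\omega)$ be the optimal gain from $\|\cdot\|_\alpha$ to $\|\cdot\|_\omega$ over linear controllers. This is a time-varying $H^\infty$ problem of the kind treated in \cite{ff,dj}. For either type of signal, let $\Omega$ be the set of weights whose $\ell^{p/|p-2|}$ norm is at most one.

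\begin{theorem}\label{wt}
On a finite horizon and under assumption (A1),
\[
\|\Gamma_p\|=\sup_{\omega\in\Omega}\,\inf_{\alpha\in\Omega}\mu_2(\alpha,\omega)\quad(p>2),\qquad
\|\Gamma_p\|=\sup_{\alpha\in\Omega}\,\inf_{\omega\in\Omega}\mu_2(1/\alpha,1/\omega)\quad(p<2).
\]
\end{theorem}
{\bf Proof.} For a causal array put
\[
\|A\|_\alpha^2=\sum_i\|a_i\|_\alpha^2,\qquad
D_\omega(A)=\sum_i\ \inf_{v\in U_{k_i}}\|T_1a_i-T_2v\|_\omega^2 .
\]
By (A1), the operators $T_2QT_3$ with $Q$ linear and causal are exactly the linear operators that map every $W_k$ into $T_2U_k$. Arveson's formula for block triangular matrices \cite{arv,pow1} says that the distance from $T_1$ to this set is the largest norm of the induced maps from $W_k$ to the quotient by $T_2U_k$. Equivalently,
\begin{equation}\label{arv}
\mu_2(\alpha,\omega)^2=\sup_A D_\omega(A)/\|A\|_\alpha^2 .
\end{equation}
Both $D_\omega(A)$ and $\|A\|_\alpha^2$ are quadratically homogeneous in $A$ and additive under concatenation of arrays. The families of functions used below are therefore closed under convex combinations.

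For $0<\eta<1$ and a fixed $\omega_0\in\Omega$, let $\Omega_\eta=(1-\eta)\overline\Omega+\eta\omega_0$. This is a compact convex subset of $\Omega$. For every $\omega\in\overline\Omega$ it contains a weight that dominates $(1-\eta)\omega$.

Let $p>2$. Duality of $\ell^{p/2}$ gives $\|A\|_{p,2}^2=\sup_\alpha\|A\|_\alpha^2$. The same duality and the minimax theorem give $\|\Gamma_pA\|^2=\sup_\omega D_\omega(A)$, since $\|T_1A-T_2V\|_\omega^2$ is convex in $V$ and linear in $\omega$. With (\ref{arv}), this shows that $\|\Gamma_p\|$ is at most the stated value. Conversely, fix $\omega$. For each $A$ the affine function
\[
\alpha\mapsto D_\omega(A)-(1-\eta)^{-1}\|\Gamma_p\|^2\|A\|_\alpha^2
\]
is nonpositive somewhere on $\Omega_\eta$. Ky Fan's lemma gives one $\alpha$ for all $A$, and then $\mu_2(\alpha,\omega)^2\le(1-\eta)^{-1}\|\Gamma_p\|^2$. Let $\eta\to0$.

Let $p<2$. H\"older's inequality gives $\|A\|_{p,2}^2=\inf_\alpha\|A\|_{1/\alpha}^2$ and $\|\Gamma_pA\|^2=\inf_\omega D_{1/\omega}(A)$. Again $\|\Gamma_p\|$ is at most the stated value. Conversely, fix $\alpha$. Since $z^2/\omega$ is jointly convex, each function
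\[
\omega\mapsto D_{1/\omega}(A)-(1-\eta)^{-1}\|\Gamma_p\|^2\|A\|_{1/\alpha}^2
\]
is convex, hence continuous, on the positive weights. Its minimum over $\Omega_\eta$ is nonpositive. Conclude as before. $\blacksquare$

\medskip
In Theorem \ref{wt} the linear controller may be redesigned for each pair of weights. Theorem \ref{main} replaces this whole family by a single causal controller. For $p>2$ and fixed $\omega$, the inner problem is convex, since (\ref{arv}) amounts to one linear matrix inequality in $\alpha$ for each $k$. The outer supremum is not a convex problem in general. Already for $T_2=I$ and $T_3=0$, with no measurements, the optimum is the $\ell^p$ norm of the matrix $T_1$.

\section{Plants with Input Delay}\label{delay}
From now on $T_1$ is causal, $T_2=S^d$ with $d\ge2$, and $T_3=I$. The controller sees the disturbance but acts $d$ steps late, and (A1) holds. Let $H_k$ be the compression of $T_1$ to the time window $[k,k+d)$, and put
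\[
h_p:=\sup_{k\ge0}\|H_k\|,\qquad m:=\lceil\log_2d\rceil .
\]
A disturbance that starts at time $k$ meets no control before time $k+d$, so $h_p\le\mu_p\le\mu_p^{\lin}$. For $p=2$, Arveson's formula says that the three numbers are equal.

The infimum in (\ref{Gamma}) cancels the $i$-th column from time $k_i+d$ on. Hence $\|\Gamma_p\|$ is the least constant $\rho$ such that
\begin{equation}\label{rb}
\|(H_{k_i}a_i)_i\|_{p,2}\le\rho\,\|(a_i)_i\|_{p,2}
\end{equation}
for all finite labels and all columns. No support condition is needed here, because $H_k$ ignores the times before $k$. In the language of \cite{hnvw}, $\rho$ is the $\ell^2$-bound of the family $\{H_k\}$. It equals the $\ell^2$-bound of $\{H_k^\top\}$ on $\ell^{p'}$.

\begin{theorem}\label{sqrt}
For every bounded causal $T_1$ and every $1<p<\infty$,
\[
\mu_p\le\beta^2\sqrt{m+1}\;h_p,\qquad\mu_p^{\lin}\le(m+1)\,h_p .
\]
If $p\ne2$, then for every $d\ge2$ there is a time-invariant multichannel $T_1$ with finite impulse response such that $\mu_p\ge c_p\sqrt{\log d}\;h_p>0$.
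\end{theorem}
{\bf Proof.} Extend $T_1$ by zero to a lower triangular matrix indexed by $\mathbb Z$. This does not change $\sup_k\|H_k\|$. For a dyadic interval $I\subset\mathbb Z$, let $I^-$ be the interval of the same length immediately to its left.

\emph{Nonlinear controllers.} We prove (\ref{rb}) with $\rho=\sqrt{m+1}\,h_p$ for every lower triangular matrix indexed by $\mathbb Z$. Transposition followed by time reversal preserves this class, so we may assume $p\ge2$. We may also assume that $a_i$ vanishes before time $k_i$.

As $I$ runs through the dyadic intervals of lengths $1,2,\dots,2^m$ that contain $k$, the intervals $I^-$ cover $[k-2^m,k)$. Their translates $d+I^-$ therefore cover the window $[k,k+d)$. If $k_i\in I$, then $H_{k_i}a_i=H_{\min I}\,a_i$ on $d+I^-$, since both equal $T_1a_i$ there. So, coordinatewise,
\[
\sum_i|H_{k_i}a_i|^2\le\sum_{l=0}^mG_l,\qquad
G_l:=\sum_{|I|=2^l}\mathbf 1_{d+I^-}\sum_{i:\,k_i\in I}|H_{\min I}\,a_i|^2 .
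\]
For fixed $l$ the sets $d+I^-$ are disjoint. The Marcinkiewicz--Zygmund theorem and the inequality $p\ge2$ give
\[
\|G_l\|_{p/2}^{p/2}\le h_p^p\sum_{|I|=2^l}\|(a_i)_{k_i\in I}\|_{p,2}^p\le h_p^p\,\|A\|_{p,2}^p .
\]
The triangle inequality in $\ell^{p/2}$ proves (\ref{rb}), and Theorem \ref{main} gives the first bound.

\emph{Linear controllers.} Let $E$ consist of the entries $(j,t)$ of $T_1$ with $j-d<t$. Then $T_1-E=S^dQ$ with $Q$ linear and causal. For a nonzero entry of $E$, either $j-d$ and $t$ lie in consecutive dyadic intervals of length $2^m$, or they lie in the two halves of a unique dyadic interval of length at most $2^m$. Sorting the entries accordingly writes $E$ as a sum of $m+1$ operators. Each is a direct sum of submatrices of the $H_k$, and so has norm at most $h_p$. This gives the second bound.

\emph{Sharpness.} Let $p>2$. Let $r_1,\dots,r_d\in\R^{2^d}$ be the coordinate functions on $\{-1,1\}^d$, multiplied by $2^{-d/p}$. For scalar $w$ define
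\[
(T_1w)_j=\sum_{l=1}^dl^{-1/2}\,w_{j-d+l}\;r_l .
\]
Write $j=k+d-1-i$. By (\ref{kh}) and Hilbert's inequality on $\ell^{p/2}$ \cite{hlp},
\[
\|H_kw\|_p^2\le\kappa_p^2\,\Big\|\Big(\sum_{i'\ge0}\frac{w_{k+i'}^2}{i+i'+1}\Big)_{i\ge0}\Big\|_{p/2}
\le\frac{\pi\kappa_p^2}{\sin(2\pi/p)}\,\|w\|_p^2 .
\]
Thus $h_p\le C_p$.

In (\ref{rb}) take $a_k$ to be the unit impulse at time $k$, with label $k$, for $0\le k<L$. Then $\|A\|_{p,2}=L^{1/p}$. At each time $d-1\le j<L$, the square function of $(H_ka_k)_k$ has $\ell^p$ norm $(\sum_{l\le d}1/l)^{1/2}$ over the channels. Letting $L\to\infty$ gives $\|\Gamma_p\|\ge\sqrt{\log d}$, and Theorem \ref{main} finishes this case.

For $p<2$, take the example for $p'$ and transpose each term of its impulse response. Up to time reversal and translation, this replaces $H_k$ by $H_k^\top$. It therefore preserves both $\sup_k\|H_k\|$ and the constant in (\ref{rb}). $\blacksquare$

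\section{Linear versus Nonlinear Controllers}\label{nonlin}
By Theorem \ref{sqrt}, $\mu_p^{\lin}\le(m+1)\mu_p$. We show that this order cannot be improved. For general $T_2$ a gap can come from a static obstruction, namely a badly complemented range. Here the range of $T_2=S^d$ is complemented with norm one, so the gap arises only through causality.

We use Milman's form of Dvoretzky's theorem \cite{flm}. Let $|\cdot|$ be a Euclidean norm on $\R^D$, let $\|\cdot\|\le|\cdot|$ be another norm, and let $\mathsf M$ be the mean of $\|\cdot\|$ over the Euclidean unit sphere. For each $\varepsilon>0$ there is a subspace of dimension at least $\lfloor c(\varepsilon)\mathsf M^2D\rfloor$ on which $\|x\|\ge(1-\varepsilon)\mathsf M|x|$. The constant $c(\varepsilon)>0$ depends only on $\varepsilon$.

Below, $|x|$ is the root mean square of the coordinates of $x$. For $1<p<2$, let $X(M,n)$ be the space $(\R^n)^M$ with the norm
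\[
\|x\|=\Big(\frac1M\sum_{i=1}^M|x_i|^p\Big)^{1/p}.
\]
The components $x_i\in\R^n$ are called fibres. We have
\begin{equation}\label{comp}
\|x\|\le|x|\le M^{1/p-1/2}\|x\|,
\end{equation}
with equality on the right when $x$ is supported in one fibre.

\begin{lemma}\label{chain}
Let $1<p<2$, $N\ge2$ and $\delta>0$. There are spaces $X_t=X(M_t,n_t)$, $1\le t\le N$, with norms $\|\cdot\|_{(t)}$, and embeddings $X_N\subset\dots\subset X_1$ that preserve $|\cdot|$, with the following properties.
\begin{itemize}
\item[i)] $\|\cdot\|_{(N)}=|\cdot|$, and $\frac12\|x\|_{(t)}\le\|x\|_{(s)}\le\|x\|_{(t)}$ for $s\le t$ and $x\in X_t$.
\item[ii)] For $t<s$, every linear $Z:X_t\to X_s$ satisfies $\|Z\|_{HS}\le\delta\sqrt{\dim X_N}\,\|Z\|$. Here the Hilbert--Schmidt norm refers to $|\cdot|$, and $\|Z\|$ is the norm from $\|\cdot\|_{(t)}$ to $\|\cdot\|_{(s)}$.
\end{itemize}
\end{lemma}
{\bf Proof.} Let $x$ be uniform on the sphere $|x|=1$ of $X(q,n)$. Each fibre satisfies $\E|x_i|^2=1$ and $\E|x_i|^4\le1+2/n$. H\"older's inequality gives
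\[
\E\|x\|\ge\E|x_1|\ge(1+2/n)^{-1/2}.
\]
Choose $\eta>0$ with $(1-\eta)^N\ge1/2$. By Milman's theorem there are $n_1$ and $0<c\le1$, depending only on $\eta$, such that for all $n\ge n_1$ and all $q$ the space $X(q,n)$ has a subspace of dimension $\lfloor cqn\rfloor$ on which $\|x\|\ge(1-\eta)|x|$.

Take an integer $q\ge2/c$, and put $n_t=\lfloor cqn_{t-1}\rfloor$ and $M_t=q^{N-t}$. Map each fibre $\R^{n_t}$ of $X_t$ onto such a subspace of $X(q,n_{t-1})$ by a Euclidean isometry. This embeds $X_t$ in $X_{t-1}$, preserves $|\cdot|$, and multiplies the other norm by a factor between $1-\eta$ and $1$. Property i) follows.

Since $n_t\ge cqn_{t-1}/2$, we have $\dim X_t\le(2/c)^N\dim X_N$. Choose an orthonormal basis of $X_t$ whose vectors $f$ are each supported in one fibre. For $t<s$, (\ref{comp}) gives
\[
|Zf|\le M_s^{1/p-1/2}\,\|Z\|\,M_t^{1/2-1/p}\le q^{1/2-1/p}\|Z\| .
\]
Hence $\|Z\|_{HS}\le(2/c)^{N/2}q^{1/2-1/p}\sqrt{\dim X_N}\,\|Z\|$. As $c$ does not depend on $q$, property ii) holds for large $q$. $\blacksquare$

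\medskip
By i), a vector of $X_t$ can be approximated in any smaller space of the chain by taking a nearest point. By ii), no linear map imitates this operation. A Hilbert transform turns the difference into a logarithmic gap.

\begin{theorem}\label{gap}
Let $1<p<\infty$ and $p\ne2$. For every $d\ge2$ there is a time-invariant multichannel $T_1$ with finite impulse response such that, with $T_2=S^d$ and $T_3=I$,
\[
\mu_p\le C_p,\qquad\mu_p^{\lin}\ge c_p\log d .
\]
The lower bound holds for all linear controllers, including time-varying ones.
\end{theorem}
{\bf Proof.} Let first $p<2$. Take the spaces of Lemma \ref{chain} with $N=d$ and $\delta=1/(2N)$. On signals with $w_t\in X_t$ and norm $(\sum_t\|w_t\|_{(t)}^p)^{1/p}$, consider the Nehari problem for
\[
(Bw)_s=\sum_{t>s}\frac{w_t}{t-s}\ \in X_s,\qquad1\le s\le N .
\]

\emph{Step 1: a nonlinear controller.} At time $s$ compute
\[
g_s=\sum_{t<s}\frac{w_t}{s-t}\ \in X_1,
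\]
and let $u_s$ be the point of $X_s$ nearest to $g_s$ in the norm $\|\cdot\|_{(1)}$. This rule is causal, continuous and homogeneous. Since $(Bw)_s$ also lies in $X_s$, we have $\|g_s-u_s\|_{(1)}\le\|g_s-(Bw)_s\|_{(1)}$. By i),
\[
\|(Bw)_s-u_s\|_{(s)}\le4\,\|(Bw)_s-g_s\|_{(1)}=4\,\Big\|\sum_{t\ne s}\frac{w_t}{t-s}\Big\|_{(1)} .
\]
The discrete Hilbert transform is bounded on $\ell^p$ by the theorem of M.~Riesz. Applying the Marcinkiewicz--Zygmund theorem in each fibre shows that it has the same bound on $X_1$-valued sequences. As $\|w_t\|_{(1)}\le\|w_t\|_{(t)}$, this controller has performance at most $C_p$.

\emph{Step 2: linear controllers.} Let $Q$ be linear and causal, and put $E=B-Q$ and $\gamma=\|E\|$. Every block $E_{st}:X_t\to X_s$ has norm at most $\gamma$.

Let $e_1,\dots,e_n$ be an orthonormal basis of $X_N$. By i) and the Hahn--Banach theorem, the coordinate functionals of this basis extend to functionals $e_i^*$ on $X_1$ of norm at most $2$. Their restrictions to each $X_s$ also have norm at most $2$. Put
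\[
\tau_{st}=\frac1n\sum_{i=1}^ne_i^*(E_{st}e_i).
\]
For $s<t$ we have $\tau_{st}=1/(t-s)$, and on the diagonal $|\tau_{ss}|\le2\gamma$. For $t<s$, (\ref{comp}) and ii) give
\[
|\tau_{st}|\le\frac2n\sum_i|E_{st}e_i|\le\frac2{\sqrt n}\|E_{st}\|_{HS}\le\frac\gamma N .
\]
Apply $E$ to the constant signal $w_t=e_i$, apply $e_i^*$ to each output, sum over $s$, and average over $i$. By H\"older's inequality, $|\sum_{s,t}\tau_{st}|\le2\gamma N$. Therefore
\[
N\sum_{l=2}^N\frac1l=\sum_{s<t}\frac1{t-s}\le2\gamma N+2\gamma N+\frac{\gamma N}2,
\]
which implies $\gamma\ge\frac1{10}\log N$.

\emph{Step 3: ordinary $\ell^p$ signals.} In each fibre, send a vector to its Rademacher sum, and send a function on the cube to its Rademacher coefficients. After rescaling, (\ref{kh}) gives linear maps $\phi_t$ from $X_t$ into a finite dimensional $\ell^p$ space, and $\psi_t$ in the opposite direction, with
\[
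\psi_t\phi_t=I,\qquad\|\phi_t\|\le1,\qquad\|\psi_t\|\le\kappa_{p'} .
\]
Replace $B_{st}$ by $\phi_sB_{st}\psi_t$. Controllers pass between the two problems by $Q\mapsto\phi Q\psi$ and $Q\mapsto\psi Q\phi$, and each passage costs at most the factor $\kappa_{p'}$. We obtain a strictly upper triangular $N\times N$ block matrix on $\ell^p$, again called $B$. Its distance to the causal maps is at most $C_p$, and its distance to the linear causal maps is at least $c_p\log N$.

For $p>2$, transpose the matrix constructed for $p'$ and reverse time. The linear distance is unchanged. By Corollary \ref{transp}, the nonlinear distance grows by at most the factor $\beta^{5/2}$.

\emph{Step 4: a time-invariant plant.} Give every signal $N$ groups of channels, the $t$-th group having the size of the $t$-th block of $B$. Define
\[
(T_1w)^s_j=\sum_{t>s}B_{st}\,w^t_{j-d+t-s},
\]
with signals equal to zero at negative times. This operator is causal and time-invariant, and its impulse response is finite. For every integer $k$,
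\[
z^s_{k+s+d}=\sum_{t>s}B_{st}\,w^t_{k+t}-u^s_{k+s},\qquad1\le s\le N .
\]
The plant is thus an $\ell^p$ direct sum, over $k$, of copies of the Nehari problem for $B$.

Use an optimal nonlinear controller in each copy. It outputs zero as long as its input has been zero, so it needs no action at negative times. This gives $\mu_p\le C_p$. Any linear controller, compressed to the copy $k=0$, is a linear causal controller for $B$. This gives $\mu_p^{\lin}\ge c_p\log d$. $\blacksquare$

\medskip
For $p<2$ the controller of Step 1 is explicit: a linear filter with finite memory, followed by a memoryless nonlinearity.

The ratio $\mu_p^{\lin}/\mu_p$ is also unbounded over \emph{single-channel} time-varying plants with delay. To see this, lay out the channels of $B$ consecutively in time, with the inputs of each block just before its outputs. This preserves the causal structure. Then delay the result by its total length to obtain a causal $T_1$.

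\section{Conclusion}\label{concl}
Under assumption (A1), the time-varying Hankel operator determines the optimal induced $\ell^p$ performance for every $1<p<\infty$, up to factors depending only on $p$. Two features of the $\ell^2$ theory are lost when $p\ne2$. The norm of the operator can no longer be found by examining one time instant at a time, and linear controllers no longer come within a constant factor of it. For full information plants with delay $d$, the worst-case costs of these two simplifications are of order $\sqrt{\log d}$ and $\log d$.

Several questions remain. The constants $\beta^{-1/2}$ and $\beta^2$ are not claimed to be optimal, and they give no information at $p=1$ or $p=\infty$. The controller in Theorem \ref{main} comes from a minimax argument, and we have no efficient synthesis procedure for it. Finally, we have not determined the two growth rates for single-channel time-invariant plants.

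\end{document}
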